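# Sharp Limits of Adaptive Sup-Norm Regularization in Multi-Source Tweedie Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The MStweedie method fuses $K$ sources of claim data through a mixture of a group norm and the $L_1$ norm, and may then refit with adaptive weights. We determine how far tuning and reweighting can improve its sup-norm version. We assume independent Gaussian covariates, $n$ policies per source, $p=n^{d+o(1)}$ covariates and very sparse coefficients near the detection scale, and we let $K$ grow after $n$. When $d<1$, the worst-case squared error under the best nonrandom tuning exceeds that of the group lasso by the following factors:

- $K$, for the lasso or the sup-norm alone;
- asymptotically $(K/4)^{1/2}$, for their best mixture;
- asymptotically $(K/16)^{1/3}$, for the default adaptive refit;
- asymptotically $(K/64)^{1/4}$, for the best monotone reweighting.

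The default adaptive exponent is the only fixed exponent that attains the order $K^{1/3}$, and an explicit example forces this order even under oracle tuning. When $d>1$, no refit restricted to the initially selected covariates improves on the order $K^{1/2}$ under nonrandom tuning, whereas bounded weights attain $O(K^{1/4})$.

**Keywords:** Multi-source insurance data, Tweedie model, Adaptive lasso, Sup-norm regularization, Lower bounds

## 1. INTRODUCTION

An insurer with several lines of business may expect a few rating variables to matter in many of them, with effects of different sizes. Fontaine et al. (2018) proposed MStweedie for this situation. It fits a Tweedie regression to each of $K$ sources and penalizes the $K$ coefficients of covariate $j$ by
$$\lambda v_j\{(1-\alpha)\|\beta_j\|_q+\alpha\|\beta_j\|_1\},\qquad q\in\{2,\infty\}.$$
The adaptive version first fits with $v_j=1$ and then refits with $v_j=\|\hat\beta_j\|_q^{-\varphi}$, by default with $\varphi=1$. Those authors prove that their optimization algorithm converges. Their simulations also show large gains from refitting, particularly for $q=\infty$. This raises the question of how much the choice of $\alpha$, $\varphi$ and the two penalty levels can ultimately achieve.

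The closest theory concerns unweighted penalties and Gaussian responses. For two tasks, Negahban and Wainwright (2011) found the support recovery threshold of the pure sup-norm penalty, and Jalali et al. (2013) lowered it by splitting the coefficients into two separately penalized parts. For many tasks, Kolar et al. (2011) compared the lasso, the group lasso and the pure sup-norm in the normal means model. Lounici et al. (2011) proved the optimality of the group lasso up to logarithms, together with a lower bound for the lasso. Cai et al. (2022) treated the mixture with $q=2$.

For adaptive refitting, upper bounds and selection guarantees are available (Zou, 2006; Wei and Huang, 2010; van de Geer et al., 2011). Wang et al. (2020) compared two-stage thresholding methods precisely for a single task. Adaptive sup-norm weights go back at least to Zhang et al. (2008), but we know of no lower bound that describes their dependence on the number of tasks.

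In this paper we obtain matching upper and lower bounds, including leading constants, in the local Gaussian-design model of Section 2. When $p$ is polynomially smaller than $n$, the four successive costs listed in the abstract follow a single pattern:
$$\tfrac14(4K)^{1/r},\qquad r=1,2,3,4.$$
Thus mixing, refitting and redesigning the weights each gain a power of $K$, but none closes the gap to the group lasso. When $p$ is polynomially larger than $n$, the power gained by the usual refit disappears.

The proofs reduce the estimator to an extremal problem for a generally nonconvex set in $\mathbb R^K$. For one stage, the reduction expresses the balance between noise and shrinkage studied by Bellec (2018). For two stages we must also control heavily overfitted initial estimates. We do so with leave-one-out arguments in the manner of El Karoui et al. (2013) and the primal-dual witness method of Wainwright (2009). The lower bound for $p\gg n$ uses a random polytope estimate of the type due to Gluskin (1989).

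Section 2 sets up the model, Section 3 states the theorems, and Section 4 gives the geometric reduction. Section 5 discusses the scope of the results. The appendices contain the proofs.

## 2. METHODOLOGY

### 2.1. The Multi-Source Tweedie Model

Fix $K\ge2$, a dispersion $\phi>0$ and a power $\rho\in(1,2)$. Each source has $n$ policies of unit exposure. All policies are independent, and
$$x_i^{(k)}\sim N(0,I_p),\qquad y_i^{(k)}\mid x_i^{(k)}\sim \mathrm{Tw}(e^{\eta_i^{(k)}},\phi,\rho),\qquad \eta_i^{(k)}=\beta_0^{(k)}+x_i^{(k)\top}\beta^{(k)}.$$
Here $\mathrm{Tw}(\mu,\phi,\rho)$ is the compound Poisson–gamma law with mean $\mu$ and variance $\phi\mu^\rho$. Up to an additive constant, $\phi$ times the negative log-likelihood is
$$\ell(\beta)=\sum_{k,i}\Big\{\frac{y_i^{(k)}e^{(1-\rho)\eta_i^{(k)}}}{\rho-1}+\frac{e^{(2-\rho)\eta_i^{(k)}}}{2-\rho}\Big\}.$$

We let $n\to\infty$ with $p=n^{d+o(1)}$, where $d>0$ and $d\ne1$, and with sparsity $1\le s=n^{o(1)}$. Coefficients are measured on the detection scale:
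$$\beta=\varepsilon\theta,\qquad \varepsilon^2=2\phi\log p/n.$$
Write $\theta_j\in\mathbb R^K$ for the row of covariate $j$ and $\|\cdot\|$ for the Euclidean norm. The parameter set $\Theta$ consists of all $\theta$ whose rows satisfy $\|\theta_j\|\le\log n$ and vanish outside some set $S\subset\{1,\dots,p\}$ of size $s$. The intercepts $\theta_0$ are zero, but they are estimated without penalty.

### 2.2. Two-Stage Rules and Their Price

Put $F(\vartheta)=\ell(\varepsilon\vartheta)/(n\varepsilon^2)$. In these units the $L_1/L_\infty(\alpha)$ objective is
$$F(\vartheta)+\sum_{j=1}^p v_j\{a\|\vartheta_j\|_1+b\|\vartheta_j\|_\infty\},\qquad (a,b)=\frac{\lambda}{n\varepsilon}(\alpha,1-\alpha).\tag{1}$$

A *rule* is a tuple $T=(a_1,b_1,a_2,b_2,w)$, where each pair $(a_l,b_l)$ is nonnegative and nonzero, and $w:[0,\infty)\to[0,\infty]$ is nonincreasing. Its first stage $\check\theta$ minimizes (1) with $(a_1,b_1)$ and $v_j=1$. Its output $\hat\theta$ minimizes (1) with $(a_2,b_2)$ and $v_j=w(\|\check\theta_j\|_\infty)$. An infinite weight excludes the covariate. We consider four families of rules:

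- $\mathcal P$, with $w\equiv1$, is plain MStweedie;
- $\mathcal A_\varphi$, with $w(t)=t^{-\varphi}$, is adaptive MStweedie, with $\alpha$ allowed to differ between stages;
- $\mathcal E$, with $w(0)=\infty$, contains the rules that refit only the selected covariates;
- $\mathcal M$ contains all rules.

The normalized loss is
$$L=\frac1s\sum_{j=0}^p\|\hat\theta_j-\theta_j\|^2=\frac{n\|\hat\beta-\beta\|^2}{2\phi s\log p}.$$
Any minimizer may be used, and $L=\infty$ if none exists. The *price* $V(\mathcal F)$ of a family is the infimum of those $v$ for which some nonrandom sequence $T_n\in\mathcal F$ satisfies $\sup_{\theta\in\Theta}P_\theta(L>v)\to0$.

## 3. MAIN RESULTS

### 3.1. Fewer Covariates than Policies

**Theorem 1.** *In the model of Section 2, let $d<1$. The group lasso has price $1$. Plain MStweedie with $\alpha=0$, or with $\alpha=1$, has price $K$. As $K\to\infty$,*
$$V(\mathcal P)\sim(K/4)^{1/2},\qquad V(\mathcal A_1)\sim(K/16)^{1/3},\qquad V(\mathcal M)\sim(K/64)^{1/4}.$$

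The rules that attain these values use the same $\alpha$ in both stages. For $\mathcal P$ it is $1/(1+\sqrt K)$, and for $\mathcal A_1$ it is $1/(1+K)$. For $\mathcal M$ the weight is close to $(1-t/t_0)_+^{1/2}$ for a suitable $t_0$.

### 3.2. The Adaptive Exponent and Oracle Tuning

The next result covers every exponent and every $K$. Write $\mathbf e_k$ for a coordinate vector and $\mathbf 1$ for the vector of ones.

**Theorem 2.** *In the model of Section 2, let $d<1$.*

*(a) For every $K\ge2$ and $\varphi>0$,*
$$\frac{K^{\gamma(\varphi)}}{19}\le V(\mathcal A_\varphi)\le9K^{\gamma(\varphi)},\qquad \gamma(\varphi)=\frac{\max(1+\varphi,\,2\varphi)}{2+4\varphi}.$$
*The minimum of $\gamma$ is $1/3$, attained only at $\varphi=1$.*

*(b) Let $s$ be even and $R_0^2=K^{1/3}/20$. Let half of the relevant rows equal $R_0\mathbf e_1$ and the other half $R_0K^{-1/2}\mathbf 1$. With probability tending to one, $L\ge K^{1/3}/41$ simultaneously for all rules in $\bigcup_{\varphi>0}\mathcal A_\varphi$.*

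The example combines source-specific and common covariates, which is the situation the mixed penalty was designed for. Since the bound is simultaneous, it covers cross-validation of all five tuning parameters. It also covers tuning with knowledge of $\theta$.

### 3.3. More Covariates than Policies

**Theorem 3.** *In the model of Section 2, let $d>1$.*

*(a) Let $K\ge6$ and $0<\varrho<(1-1/d)^{1/2}$. For every nonrandom sequence $(a_1,b_1)$ there are $\theta\in\Theta$ with $s$ identical rows, each of squared norm at least*
$$\varrho^2(1-K^{-1/4})^2\sqrt K/2,$$
*such that the first stage selects no relevant covariate with probability at least $1-\lceil2\sqrt K\rceil/K-o(1)$.*

*(b) As $K\to\infty$, $V(\mathcal E)\sim V(\mathcal A_1)\sim(1-1/d)(K/4)^{1/2}$.*

*(c) For every $K$, $V(\mathcal M)\le(3K^{1/4}+2)/4$, and the group lasso has price at most $1$.*

The upper bounds here use different values of $\alpha$ in the two stages. Part (c) uses a bounded weight, in the spirit of the one-step estimators of Zou and Li (2008). It allows a covariate missed by the first stage to return.

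## 4. THE NULL REGION

The subdifferential of $a\|\cdot\|_1+b\|\cdot\|_\infty$ at zero is
$$D(a,b)=\Big\{g:\sum_k(|g_k|-a)_+\le b\Big\}=\Big\{g:\sum_{k\in I}|g_k|\le b+|I|a\ \text{ for all }I\Big\}.$$
Put $D_l=D(a_l,b_l)$. The proximal map of the penalty subtracts from $g$ its projection onto $D(a,b)$. By the explicit formula (21) of Fontaine et al. (2018), the first-stage proximal map has sup-norm
$$t(g)=\min\{t\ge0:g\in D(a_1+t,b_1)\}.$$

With the convention $\infty\cdot D_2=\mathbb R^K$, define the *null region* of a rule by
$$Z=\{g\in\mathbb R^K:g\in w(t(g))D_2\}.$$
It consists of the inputs that the two proximal steps would send to zero. Because $t$ is nondecreasing in each $|g_k|$, the set $Z$ is *solid*: if $g\in Z$ and $|h|\le|g|$ coordinatewise, then $h\in Z$.

The rule $cT=(ca_1,cb_1,ca_2,cb_2,w(\cdot/c))$ has null region $cZ$. Each of our families is closed under this scaling, once a constant factor in $w$ is absorbed into $(a_2,b_2)$. Let $\mathbb B$ be the Euclidean unit ball, and let $\operatorname{rad}Z=\sup_{g\in Z}\|g\|$.

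**Proposition 1.** *Fix $\delta\in(0,1)$. The following statements hold uniformly over $\Theta$.*

*(a) Let $T$ be a fixed rule with $\mathbb B\subset Z$. If $d>1$, assume also that $(1-1/d)^{1/2}\mathbb B\subset D_1$. Then the rule $(1+\delta)T$ has $L\le(1+\delta)^2(\operatorname{rad}Z)^2+o_P(1)$.*

*(b) Let $d<1$. With probability tending to one, every rule with $L\le\log n$ has two properties. First, $(1-\delta)\mathbb B\subset Z$. Second, $\|\hat\theta_j\|\le\delta$ whenever $\theta_j\in(1-\delta)Z$ and $\|\theta_j\|\ge\delta$.*

*(c) Let $d<1$ and let $\mathcal F$ be closed under scaling. Then, provided the right side is finite,*
$$V(\mathcal F)=\inf\{(\operatorname{rad}Z)^2:T\in\mathcal F,\ \mathbb B\subset Z\}.$$

*These statements also hold for the group lasso, for which $w\equiv1$ and $D_2$ is a Euclidean ball.*

The scores of irrelevant covariates fill $\mathbb B$, so a useful null region must contain that ball. Any signal inside the region is then lost. The price therefore measures how well the family can approximate a ball.

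## 5. CONCLUSION

In the model studied here, sup-norm MStweedie cannot match the group lasso for large $K$ and $d<1$, whatever monotone weights its refit uses. Within that limit, the results support two choices made by Fontaine et al. (2018): adding the $L_1$ term and taking $\varphi=1$. For $d>1$ they argue against permanently excluding the covariates that the first fit misses.

These are worst-case statements. They are compatible with the good performance of the sup-norm when coefficients are equal across sources, as in Setting 2 of that paper. The leading constants describe large $K$ and should not be used as approximations for a handful of sources. We have not treated correlated covariates, the boundary $d=1$, or $K$ growing with $n$, and we have not proved a lower bound matching Theorem 3(c).

## APPENDICES

## Appendix A. Extremal Null Regions

In this appendix, asymptotic notation refers to $K\to\infty$. The symbols $\vee$ and $\wedge$ act coordinatewise.

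**Lemma 1.**

*(i) The set $D(a,b)$ has squared radius $b^2+2ab+Ka^2$. Its inradius $r=\min_{1\le l\le K}(b+la)/\sqrt l$ satisfies $4ab\le r^2\le4(a+b)(a+b/K)$.*

*(ii) If $g\in D(a,b)\cap D(a',b')$, then $\|g\|^2\le Ka'^2+(a+a')b'+b(a+b)$.*

*(iii) Suppose $\|g\|\le1$ and $t=t(g)>0$. Then $4b_1t\le1$, and $g=h+h'$ with $\|h\|_1\le1/t$ and $\|h'\|^2\le1-4b_1t$.*

*(iv) If $\mathbb B\subset Z$ and $\|u\|\le x<1$, then $\sqrt{1-x^2}\,\mathbb B\subset w(t(u))D_2$.*

*Proof.* (i) The set is the sum of a cube and an $L_1$ ball, and $a\mathbf 1+b\mathbf e_1$ is a farthest point. The defining linear inequalities give $r$. The arithmetic–geometric mean inequality gives $r^2\ge4ab$. For the upper bound, take $l=\max(1,\lceil b/a\rceil)$ if $b\le Ka$, and $l=K$ otherwise.

(ii) Each $x=|g_k|$ is at most $a+b$. If $x>a'$, then $x^2=a'^2+(a+a')(x-a')+(x-a)(x-a')$. Hence, in all cases,
$$x^2\le a'^2+(a+a')(x-a')_++(a+b)(x-a)_+.$$
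Now sum over $k$.

(iii) Let $h$ retain the coordinates with $|g_k|>t$, so that $\|h\|_1\le1/t$. The minimality of $t$ and the inequality $(x-t)_+\le x^2/(4t)$ give $b_1=\sum_k(|g_k|-a_1-t)_+\le\|h\|^2/(4t)$.

(iv) If $\|h\|^2\le1-x^2$, then $g=|h|\vee|u|$ lies in $\mathbb B$. Thus $g\in w(t(g))D_2\subset w(t(u))D_2$, and the last set is solid. ∎

We will apply (iv) to the vector $u$ with $m$ entries equal to $x/\sqrt m$ and the others zero. It satisfies
$$t(u)\ge x/\sqrt m-a_1-b_1/m.\tag{2}$$

**Lemma 2.** *If $D(a,b)$ and $D(a',b')$ contain $\mathbb B$, their intersection has squared radius at least $(1-o(1))(K/4)^{1/4}$. Each set alone has squared radius at least $(1-o(1))\sqrt K/2$.*

*Proof.* By Lemma 1(i), $b+la\ge\sqrt l-1$ for all real $l\in[1,K]$. Let $m$ minimize $b+la-\sqrt l$ on this interval. The first-order condition gives
$$b+la\ge\tau_m(l)-1\quad(1\le l\le K),\qquad \tau_m(l)=\frac{\sqrt m}2+\frac l{2\sqrt m}.$$
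Define $m'$ likewise, and assume $m\le m'$.

Let $h$ and $g$ have partial sums $\min(b+la,b'+la')$ and $\min(\tau_m(l),\tau_{m'}(l))$, respectively, for $l=1,\dots,K$. By concavity both vectors are nonnegative and nonincreasing, so $h$ lies in the intersection. Summation by parts gives $\|g\|^2\le\langle g,h+\mathbf e_1\rangle$. Hence $\|h\|\ge\|g\|-1$.

The lines $\tau_m$ and $\tau_{m'}$ cross at $l_*=\sqrt{mm'}$. We have $g_1\ge\sqrt m/2$, and $g_l=1/(2\sqrt m)$ for $2\le l\le l_*$. Every entry is at least $1/(2\sqrt{m'})$. Therefore
$$\|g\|^2\ge\frac m4+\frac{l_*-2}{4m}+\frac{K-l_*}{4m'}\ge\frac14\Big(m+\sqrt{\frac{m'}m}+\frac K{m'}\Big)-\frac34\ge\Big(\frac K4\Big)^{1/4}-\frac34.$$
The last step splits the middle term in two and uses the arithmetic–geometric mean inequality. For a single set, $m=m'$ and $\|g\|^2\ge m/4+(K-1)/(4m)\ge\sqrt{K-1}/2$. ∎

### Proof of Theorem 1

We use Proposition 1(c). The prices $1$ and $K$ follow at once, the latter from Lemma 1(i).

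*The family $\mathcal P$.* Here $Z=D_2$, so Lemma 2 gives the lower bound. The set $D(K^{-1/4}/2,K^{1/4}/2)$ contains $\mathbb B$ and has squared radius $(\sqrt K+1)/2$.

*Lower bound for $\mathcal A_1$.* Here $Z=\{g:t(g)g\in D_2\}\supset D_1$. Let $\mathbb B\subset Z$. We may assume $\operatorname{rad}Z\le K^{1/6}$, so that $b_1\le K^{1/6}$ and $a_1\le K^{-1/3}$.

Put $h=b_1+K^{1/12}$. With $x^2=2/3$ and $m=\lceil6h^2\rceil$, (2) gives $t(u)\ge(1-o(1))/(6h)$. By Lemma 1(iv), $D_2\supset r\mathbb B$ with $r=(1-o(1))/(6\sqrt3\,h)$. Define
$$\tau=\min\Big\{\frac rh,\ \Big(\frac{(\sqrt K-1)r}K\Big)^{1/2}\Big\}\le1,\qquad g=\tau\mathbf 1+b_1\mathbf e_1.$$
Then $t(g)\le\tau$. Moreover,
$$\tau(b_1+\tau)\le r\le b_2+a_2,\qquad \tau(b_1+K\tau)\le\sqrt Kr\le b_2+Ka_2.$$
Linear interpolation gives $\tau(b_1+l\tau)\le b_2+la_2$ for $1\le l\le K$. Thus $\tau g\in D_2$, and so $g\in Z$. With $A=\sqrt K/(6\sqrt3)$,
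$$\|g\|^2\ge b_1^2+K\tau^2\ge(1-o(1))\big\{h^2+\min(A^2/h^4,A/h)\big\}-O(K^{1/4}).$$
Both $h^2+A^2/h^4$ and $h^2+A/h$ are at least $3(A^2/4)^{1/3}=(K/16)^{1/3}$.

*Upper bound for $\mathcal A_1$.* Let $b^3=\sqrt K/(12\sqrt3)$ and $c=b^2+1$. Take $D_1=D(b/K,b)$ and $D_2=D(c/K,c)$.

If $g\in\mathbb B$ and $t=t(g)>0$, Lemma 1(iii) gives $\|th\|_1\le1$ and
$$\|th'\|\le t\sqrt{1-4bt}\le\frac1{6\sqrt3\,b}=\frac{2b^2}{\sqrt K}.$$
By Lemma 1(i), $th'\in D(b^2/K,b^2)$. Hence $tg\in D_2$, which proves $\mathbb B\subset Z$.

Now let $g\in Z$ and $t=t(g)$. There are three cases.

- If $t\le b\sqrt{2/K}$, then $g\in D(b/K+t,b)$ gives $\|g\|^2\le(3+o(1))b^2$.
- If $t\ge b$, then $g\in D_2/b$ gives $\|g\|^2\le(1+o(1))b^2$.
- In between, Lemma 1(ii) applied to $D(b/K+t,b)\cap(D_2/t)$ gives
$$\|g\|^2\le(1+o(1))\,b^2\Big(2+\frac{2b^2}{Kt^2}+\frac tb\Big).$$
The bracket is convex in $t$ and equals $3+o(1)$ at both endpoints.

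Finally, $3b^2=(K/16)^{1/3}$.

*Lower bound for $\mathcal M$.* Let $\mathbb B\subset Z$, and let $u$ maximize $t$ on $\mathbb B/\sqrt2$. The set $D(a_1+t(u),b_1)$ contains $\mathbb B/\sqrt2$ by the choice of $u$. So does $w(t(u))D_2$, by Lemma 1(iv). If the second set is $\mathbb R^K$, replace it by the first. Their intersection lies in $Z$ because $w$ is nonincreasing. Lemma 2 gives $(\operatorname{rad}Z)^2\ge(\frac12-o(1))(K/4)^{1/4}$, as required.

*Upper bound for $\mathcal M$.* Let $b^4=\sqrt K/128$ and take
$$b_1=b,\qquad a_2=\sqrt2\,b/\sqrt K,\qquad b_2=1/(4a_2)=16\sqrt2\,b^3,\qquad a_1=ba_2/b_2.$$
Set $w(t)=\sqrt{1-4bt}+1/b$ for $t\le1/(4b)$, and $w(t)=0$ beyond that point. Note that $\mathbb B\subset D_2$.

Let $g\in\mathbb B$ and $t=t(g)$. If $4bt\le1/b$, then $w(t)\ge1$ and $g\in Z$. Otherwise Lemma 1(iii) gives $\|h\|_1\le4b^2\le b_2/b$ and $h'\in\sqrt{1-4bt}\,D_2$, so again $g\in Z$.

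Every $g\in Z$ has $t=t(g)\le1/(4b)$. With $y=\sqrt{1-4bt}$, Lemma 1(ii) gives
$$\|g\|^2\le b^2\{1+2y^2+4\sqrt2\,y(1-y^2)+o(1)\}.$$
The polynomial has maximum $4$ on $[0,1]$, at $y=1/\sqrt2$. Finally, $4b^2=(K/64)^{1/4}$. ∎

### Proof of Theorem 2

*Lower bounds.* Write $\gamma=\gamma(\varphi)\le1/2$ and $R^2=K^\gamma/19$. We claim that if a rule in $\mathcal A_\varphi$ has $\mathbb B\subset Z$, then $Z$ contains $R\mathbf e_1$ or $RK^{-1/2}\mathbf 1$.

Suppose it contains neither. Then $R>1$. Since $D_1\subset Z$, we have $b_1<R$ and $a_1<R/\sqrt K$. Since $t(g)\le\|g\|_\infty$, we also have
$$a_2+b_2<R^{1+\varphi},\qquad a_2+b_2/K<(R/\sqrt K)^{1+\varphi}.$$
By Lemma 1(i), the inradius $r$ of $D_2$ is smaller than both $R^{1+\varphi}K^{-\varphi/2}$ and $2R^{1+\varphi}K^{-(1+\varphi)/4}$. Hence
$$r<2R^{1+\varphi}K^{-\gamma(1+2\varphi)/2}=\frac2{\sqrt{19}}(19R)^{-\varphi}.$$

On the other hand, take $x^2=1/2$ and $m=\lceil18R^2\rceil\le19R^2\le\sqrt K$ in (2). This gives
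$$t(u)\ge\frac{1-R\sqrt{2m/K}-R\sqrt{2/m}}{\sqrt{2m}}\ge\frac1{3\sqrt{38}\,R}>\frac1{19R}.$$
Lemma 1(iv) now yields $r\ge2^{-1/2}(19R)^{-\varphi}$, a contradiction.

The claim and Proposition 1(c) prove the lower bound in (a). For (b), fix a small $\delta$ and use Proposition 1(b). Every rule with $L\le\log n$ has $(1-\delta)\mathbb B\subset Z$. Apply the claim to the rescaled rule. Since $\gamma\ge1/3$, one of the two row types lies in $(1-\delta)Z$, provided $(1-\delta)^4\ge19/20$. Then $L\ge(R_0-\delta)^2/2\ge K^{1/3}/41$.

*Upper bound.* Now let $R^2=K^\gamma$ and $m=K^{\min(1,(1+\varphi)/2)}\in[\sqrt K,K]$. The definition of $\gamma$ gives
$$R^{1+2\varphi}\sqrt m=K^{(1+\varphi)/2},\qquad\sqrt m\le R^{1+2\varphi}.\tag{3}$$
Take $D_1=D(R/m,R)$, $D_2=D(1/(2\sqrt m),\sqrt m/2)$ and $w(t)=(Rt)^{-\varphi}$. On $\mathbb B$ we have $t\le1/(4R)$, so $\mathbb B\subset Z$. Let $g\in Z$, $t=t(g)$ and $w=w(t)$.

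- If $t\le R/\sqrt K$, then $g\in D(2R/\sqrt K,R)$, so $\|g\|\le3R$.
- If $t\ge R$, then $\|g\|\le w\sqrt m\le R$ by (3).
- In between, (3) gives $w^2K/m\le R^2$. It also gives $tw\sqrt m\le R^2$ at both endpoints, and hence throughout by monotonicity. Since $R/m\le t$, Lemma 1(ii) yields
$$\|g\|^2\le\frac{Kw^2}{4m}+\frac{w^2}4+tw\sqrt m+3R^2\le5R^2.$$

Thus $(\operatorname{rad}Z)^2\le9K^\gamma$. ∎

### Proof of Theorem 3(b) and (c)

The lower bound in (b) follows from part (a), proved in Appendix D, because $\mathcal A_1\subset\mathcal E$.

For the upper bound, let $\varrho^2=1-1/d$ and take
$$a_1=\varrho K^{-1/4}/2,\qquad b_1=\varrho K^{1/4}/2,\qquad a_2=0,\qquad b_2=\sqrt K/(4b_1),\qquad w(t)=1/t.$$
Lemma 1(i) and (iii) give $\varrho\mathbb B\subset D_1$ and $\mathbb B\subset Z$. Let $g\in Z$ and $t=t(g)$.

- If $t\le K^{-3/8}$, Lemma 1(i) gives $\|g\|^2\le(1+o(1))\varrho^2\sqrt K/2$.
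- If $K^{-3/8}\le t\le K^{1/8}$, Lemma 1(ii) gives $\|g\|^2\le b_1^2+O(K^{3/8})$.
- If $t\ge K^{1/8}$, then $\|g\|^2\le(b_2/t)^2=O(K^{1/4})$.

Proposition 1(a) completes the proof of (b).

For (c), take $D_1=D(K^{-1/8}/2,K^{1/8}/2)$, $D_2=D(K^{-3/8}/2,K^{3/8}/2)$ and $w(t)=1\{t=0\}$. Then $Z=D_1\cap D_2\supset\mathbb B$, and Lemma 1(ii) bounds its squared radius by $(3K^{1/4}+2)/4$. Apply Proposition 1(a) to this rule and to the group lasso. ∎

## Appendix B. Tweedie Scores

From now on $K$ is fixed and $n\to\infty$. All bounds are uniform over $\Theta$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-C})$ for every $C$. We write $U\prec u$ if $|U|\le n^cu$ with overwhelming probability for every $c>0$. Such bounds survive polynomially many unions.

Let $X_j^{(k)}\in\mathbb R^n$ be a design column, with $X_0^{(k)}=\mathbf 1$. We include the intercept in $x_i$ and omit the source index when possible. The derivative of one term of $\ell$ is
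$$\psi_i(\eta)=e^{(2-\rho)\eta}-y_ie^{(1-\rho)\eta}.$$
The true predictors $\eta_i$ are Gaussian with variance at most $n^{-1+o(1)}$. Tweedie laws with mean in $[1/2,2]$ are uniformly subexponential, so $y_i\prec1$. Tweedie moments are polynomials in powers of the mean, so $y_i$, $\psi_i(\eta_i)$ and $\psi_i'(\eta_i)$ have bounded moments of every order. By Rosenthal's inequality, an average of $n$ i.i.d. variables with this property deviates from its mean by $\prec n^{-1/2}$.

For $J\subset\{1,\dots,p\}$, let $\mathcal G_J$ be generated by the responses and the columns outside $J$.

**Lemma 3.** *Let $j\in J$ and $\bar X_j^{(k)}=E(X_j^{(k)}\mid\mathcal G_J)$. For every $\mathcal G_J$-measurable unit vector $u$,*
$$P\{|u^\top(X_j^{(k)}-\bar X_j^{(k)})|>x\mid\mathcal G_J\}\le2e^{-x^2/2}.$$
*With overwhelming probability, $\|\bar X_j^{(k)}\|\le(|\theta_j^{(k)}|+o(1))\sqrt{2\log p}$.*

*Proof.* The conditional density of $X_J$ is proportional to $\exp(-\|X_J\|^2/2-\ell/\phi)$, and $\ell$ is convex in $X_J$. Under any density proportional to $\exp(-\|x\|^2/2-U(x))$ with $U$ convex, a 1-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$ (Ledoux, 2001, Section 5.1). This is the first assertion.

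Integration by parts gives
$$\bar X_{ij}=-(\varepsilon\theta_j/\phi)\,E\{\psi_i(\eta_i)\mid\mathcal G_J\}.\tag{4}$$
These conditional expectations are i.i.d. over $i$ and have bounded moments. Their second moment is at most $E\psi_i(\eta_i)^2=\phi Ee^{(2-\rho)\eta_i}=\phi+O(n^{-1/2})$. Summing the squares in (4) proves the second assertion. ∎

Define the scores $g_j=-\nabla_jF(0)$, so that $g_j^{(k)}=(n\varepsilon)^{-1}X_j^{(k)\top}(y^{(k)}-\mathbf 1)$.

**Lemma 4.**

*(i) We have $\max_j\|g_j\|\prec1$ and $\max_{j\in S\cup\{0\}}\|g_j-\theta_j\|=o_P(1)$. The remaining scores, called null, satisfy $\max\|g_j\|\le1+o_P(1)$.*

*(ii) For each fixed cube inside the open unit ball, there is $c>0$ such that the cube contains at least $p^c$ null scores with probability tending to one.*

*(iii) For fixed $r_0\in(0,1)$, the number of $j$ with $\|g_j\|>r_0$ is $\prec p^{1-r_0^2}$.*

*Proof.* Given the responses, the null scores are i.i.d. centered Gaussian vectors with independent coordinates. With overwhelming probability their variances are $(1+o(1))/(2\log p)$. A null score then exceeds $r$ in norm with probability $p^{-r^2+o(1)}$. It falls in a fixed cube contained in $r\mathbb B$ with probability at least $p^{-r^2-o(1)}$. Union and binomial bounds give all the claims about null scores.

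For $j\in S$, use (4) with $J=S$:
$$E(g_j^{(k)}\mid\mathcal G_S)=\frac{\theta_j^{(k)}}{n\phi}\sum_i(1-y_i)E\{\psi_i(\eta_i)\mid\mathcal G_S\}.$$
The summands are i.i.d. with mean $\phi Ee^{\eta_i}$, so this differs from $\theta_j^{(k)}$ by $\prec n^{-1/2}$. By Lemma 3, the fluctuations about these conditional means are $\prec1$. Their maximum over $S$ is $O_P(\{\log(2s)/\log p\}^{1/2})=o_P(1)$. The claims for $g_0$ follow from the moments of $\sum_i(y_i-1)$. ∎

## Appendix C. Proof of Proposition 1

If $d<1$, let $A=\{0,\dots,p\}$. If $d>1$, we consider a fixed first stage with $r_1\mathbb B\subset D_1$ for some $r_1>(1-1/d)^{1/2}$. In that case choose $r_0$ with $(1-1/d)^{1/2}<r_0<\min(r_1,1)$, and let $A=\{0\}\cup\{j:\|g_j\|>r_0\}$. In both cases there is $\kappa\in(0,1/4)$ such that $|A|\le N=n^{1-4\kappa}$ with overwhelming probability. For $d>1$ this is Lemma 4(iii).

**Step 1: a nearly quadratic objective.** Define $\tilde\psi_i$ by $\tilde\psi_i(0)=\psi_i(0)$ and $\tilde\psi_i'(\eta)=\psi_i'(\bar\eta)$, where $\bar\eta$ is $\eta$ clipped to $[-n^{-\kappa},n^{-\kappa}]$. Let $\tilde F$ be the corresponding version of $F$, and put
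$$\Delta(\vartheta)=\vartheta-\nabla\tilde F(\vartheta)-g,\qquad\text{so that }\Delta(0)=0.$$
Let $\omega_i=\psi_i'(0)=2-\rho+(\rho-1)y_i$. Then $|\log(\tilde\psi_i'/\omega_i)|\le n^{-\kappa}$.

With overwhelming probability, for all sources and all index sets with $|I|\le N+1$,
$$\Big\|n^{-1}\sum_i\omega_ix_{iI}x_{iI}^\top-\mathrm{Id}\Big\|_{\rm op}\le n^{-\kappa}.\tag{5}$$
To see this, truncate $\omega_i$ at $n^{\kappa/4}$, which changes nothing with overwhelming probability. For a fixed unit vector $u$, the variables $(\omega_i\wedge n^{\kappa/4})(x_i^\top u)^2$ have mean $1+O(n^{-1/3})$ and subexponential norm $O(n^{\kappa/4})$. By Bernstein's inequality, their average deviates by $n^{-\kappa}/4$ with probability at most $2\exp(-cn^{1-5\kappa/2})$. A union over the sets $I$ and $1/4$-nets of their unit spheres has only $\exp\{O(N\log p)\}$ terms. This proves (5).

Consequently, for $\vartheta$ and $\vartheta'$ supported on such a set $I$,
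$$\|\Delta_I(\vartheta)-\Delta_I(\vartheta')\|\le3n^{-\kappa}\|\vartheta-\vartheta'\|.\tag{6}$$
Let $\vartheta^I$ minimize $\tilde F$ plus a given penalty among vectors supported on $I\ni0$. It is the fixed point of the contraction
$$\vartheta_j\mapsto\operatorname{prox}_j\{g_j+\Delta_j(\vartheta)\},\qquad j\in I,\tag{7}$$
where $\operatorname{prox}_0$ is the identity. Proximal maps are nonexpansive and here fix zero, so $\|\vartheta^I\|\le2\|g_I\|$.

We will use the following *verification criterion*. Suppose that all linear predictors of $\vartheta^I$ lie in $[-n^{-\kappa},n^{-\kappa}]$. Suppose also that, for $j\notin I$, the vector $g_j+\Delta_j(\vartheta^I)$ is interior to the subdifferential at zero of the $j$th penalty. Then $\vartheta^I$ is the unique minimizer of (1).

Indeed, it satisfies the KKT conditions for $F$. Strict convexity of $\ell$ in the predictors makes the predictors and the gradient common to all minimizers. Thus all minimizers are supported on $I$, where (5) gives uniqueness.

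**Step 2: the first stage.** We show that
$$\check\theta_j=\operatorname{prox}_j(g_j'),\qquad\max_{j\ge1}\|g_j'-g_j\|\prec n^{-\kappa},\tag{8}$$
simultaneously for all $(a_1,b_1)$ if $d<1$. First fix $(a_1,b_1)$ and put $g'=g+\Delta(\vartheta^A)$.

For $j\ge1$, the fit $\vartheta^{A\setminus j}$ is $\mathcal G_{\{j\}}$-measurable. (Set any auxiliary fit to zero when it is not uniquely defined.) Let $\eta_i^\circ$ be its predictors, and put $u_i=\tilde\psi_i(\eta_i^\circ)-\tilde\psi_i(0)$. By (5), $\|u\|\prec\sqrt N$. Lemma 3 gives
$$\Delta_j^{(k)}(\vartheta^{A\setminus j})=-(n\varepsilon)^{-1}X_j^{(k)\top}u\prec\sqrt{N/n}=n^{-2\kappa}.$$
This bounds $g_j'-g_j$ when $j\notin A$.

If $j\in A$, the contraction (7) for $I=A$ moves $\vartheta^{A\setminus j}$ only in row $j$, and by $\prec1$. Hence $\|\vartheta^A-\vartheta^{A\setminus j}\|\prec1$, and (6) gives the bound in (8). In particular, $g_j'$ is interior to $D_1$ for $j\notin A$.

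It remains to bound the predictors. Delete one policy $i$ from source $k$, and let $g^-$ be the resulting scores, so that $\max_j\|g_j^--g_j\|\prec n^{-1/2}$. Let $A'=A$ if $d<1$. Otherwise let $A'=\{0\}\cup\{j:\|g_j^-\|>(r_0+r_1)/2\}$. By the bounds just proved, $A'\subset A$ and $A'$ contains the support of $\vartheta^A$.

Let $\vartheta^-$ be the clipped fit on $A'$ without this policy. The deleted term has Hessian of norm $\prec N/n$ on $A$, so both objectives are $1/2$-strongly convex there. Thus $\|\vartheta^-\|\prec\sqrt N$. Since $\vartheta^-$ is independent of $x_i$,
$$\eta^-=\varepsilon x_i^\top(\vartheta^-)^{(k)}\prec n^{-2\kappa}.$$
Strong convexity also gives
$$\|\vartheta^A-\vartheta^-\|\le2(n\varepsilon)^{-1}|\tilde\psi_i(\eta^-)|\,\|x_{iA}\|.$$
The predictor of $\vartheta^A$ for this policy therefore differs from $\eta^-$ by $\prec N/n$. All its predictors are thus $\prec n^{-2\kappa}$, and the verification criterion gives $\check\theta=\vartheta^A$.

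For uniformity when $d<1$, take a union over a grid of mesh $n^{-2}$ in $[0,n]^2$. The proximal map of one row is $\sqrt K$-Lipschitz in each of $a_1$ and $b_1$. By (7), rounding to the grid changes $\vartheta^A$ by $O(\sqrt N n^{-2})$, which preserves all the bounds. If $a_1$ or $b_1$ is at least $n$, all slopes vanish, and increasing the penalty further changes nothing. This proves (8).

The second-stage weights are therefore $v_j=w(t(g_j'))$. Monotonicity of $t$ and $w$ gives two implications:
$$|h|\vee|g_j'|\in Z\ \Longrightarrow\ h\in v_jD_2\ \Longrightarrow\ |h|\wedge|g_j'|\in Z.\tag{9}$$

**Step 3: part (a).** Let $Z$ and $D_2$ now refer to the scaled rule, so that $(1+\delta)\mathbb B\subset Z$. Take $I=S\cup\{0\}$ and the second-stage penalty. Then $\|\vartheta^I\|\prec1$, and its predictors are $\prec n^{-1/2}$. Put $g''=g+\Delta(\vartheta^I)$. Applying (6) to each set $I\cup\{j\}$ gives $\max_j\|g_j''-g_j\|\prec n^{-\kappa}$.

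For $j\notin I$, Lemma 4(i) and (9) show that every $h$ within $\delta/2$ of $g_j''$ lies in $v_jD_2$. This holds for all such $j$ with probability tending to one. The verification criterion then gives $\hat\theta=\vartheta^I$.

For $j\in S$ we have $\hat\theta_j=g_j''-z_j$, where $z_j$ is the projection of $g_j''$ onto the solid convex set $v_jD_2$. Thus $|z_j|\le|g_j''|$, and (9) gives
$$\|z_j\|\le\operatorname{rad}Z+\|g_j''-g_j'\|.$$
Together with $\hat\theta_0=g_0''$ and Lemma 4(i), this proves (a).

**Step 4: part (b).** If $L\le\log n$, then $\|\hat\theta\|\le n^{o(1)}$. Since $p\le N$, the Cauchy–Schwarz inequality shows that its predictors are $\prec n^{-2\kappa}$. Hence $\hat\theta$ is a fixed point of (7). Simultaneously for all such rules,
$$\hat\theta_j=g_j''-z_j,\qquad\max_j\|g_j''-g_j\|\prec n^{-\kappa},$$
where $z_j$ is again the projection of $g_j''$ onto $v_jD_2$.

Let $u\in(1-\delta)\mathbb B$ be nonnegative, and put $c=\delta/(4\sqrt K)$. The box $u+[c,3c]^K$ lies in the open unit ball and contains a cube of the grid $c\mathbb Z^K$. Only finitely many such cubes arise. By Lemma 4(ii), each contains a positive power of $p$ null scores.

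Since $\sum_j\|\hat\theta_j-\theta_j\|^2\le s\log n=p^{o(1)}$, one of these indices has $\|\hat\theta_j\|=o(1)$. For that index, $|z_j|\wedge|g_j'|\ge u$. By (9) and solidity, $u\in Z$. This proves the first property.

Next let $\theta_j=(1-\delta)z$ with $z\in Z$ and $\|\theta_j\|\ge\delta$. The convex set $D(a_1+t(z),b_1)$ contains $z$, and hence also $(\|z\|/K)\mathbb B$. It therefore contains $g_j'=(1-\delta)z+o_P(1)$ with probability tending to one, uniformly over the rules. Thus $t(g_j')\le t(z)$ and $\theta_j\in v_jD_2$. It follows that
$$\|\hat\theta_j\|=\operatorname{dist}(g_j'',v_jD_2)\le\|g_j''-\theta_j\|=o_P(1).$$

**Step 5: part (c).** Let $Q\ge1$ be the infimum. Part (a) gives $V(\mathcal F)\le Q$.

Conversely, suppose that $T_n$ achieves the level $v$, and let $\delta$ be small. By (b), its nonrandom null region $Z_n$ contains $(1-\delta)\mathbb B$ for large $n$. By scaling and solidity, it contains a vector $z_n$ of norm $(1-\delta)^2\sqrt Q$. Take all $s$ relevant rows equal to $(1-\delta)z_n$. Part (b) gives $v\ge\{(1-\delta)^3\sqrt Q-\delta\}^2$. Now let $\delta\to0$.

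Steps 3–5 use only that $D_2$ is a solid convex body, so they also apply to the group lasso. ∎

## Appendix D. Proof of Theorem 3(a)

Write $(a,b)=(a_1,b_1)$ and $\alpha=a/(a+b)$. Fix $S=\{1,\dots,s\}$ and constants $\varrho<\varrho'<\varrho''<(1-1/d)^{1/2}$.

Consider the first-stage fit with the rows in $S$ constrained to zero. It exists whenever every source has a positive claim, which has probability tending to one. Its predictors $\eta_i^\circ$ are unique and $\mathcal G_S$-measurable. Write its residuals in source $k$ as
$$\big(-\psi_i(\eta_i^\circ)\big)_{i\le n}=\sqrt{n\phi}\,\sigma_ku^{(k)},\qquad\sigma_k\ge0,\quad\|u^{(k)}\|=1.$$
The negative gradient of $F$ at this fit has entries
$$h_j^{(k)}=\sigma_kX_j^{(k)\top}u^{(k)}/\sqrt{2\log p}.\tag{10}$$
The KKT conditions give $h_j\in D(a,b)$ for $j>s$. We construct $\theta$ for which $h_j$ is interior to $D(a,b)$ for all $j\in S$. The constrained fit then solves the full problem. Since all minimizers share the same gradient, they all vanish on $S$.

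**Step 1: the irrelevant covariates constrain the residuals.** Stack the $K$ columns of covariate $j$ into $X_j\in\mathbb R^{nK}$. With probability tending to one,
$$\min_{\|v\|=1}\ \max_{j>s}X_j^\top v\ge\varrho'\sqrt{2\log p}.\tag{11}$$
Indeed, for fixed $v$ the maximum is below $\varrho''\sqrt{2\log p}$ with probability at most $\exp(-p^{1-\varrho''^2-o(1)})$. Because $d(1-\varrho''^2)>1$, we may take a union over a $1/n$-net of size at most $(3n)^{nK}$. The bound $\max_j\|X_j\|\le2\sqrt{nK}$ holds with probability tending to one and extends the estimate to the sphere.

Put $\bar\sigma=\varrho'\sigma$. For a set $I$ of sources with $\sigma_I\ne0$, apply (11) to the vector with blocks $\sigma_ku^{(k)}/\|\sigma_I\|$ for $k\in I$ and zero elsewhere. By (10) and the KKT conditions,
$$\|\bar\sigma_I\|\le b+|I|a\quad\text{for all }I.\tag{12}$$
In particular, $\bar\sigma\in\sqrt K\,D(a,b)$.

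**Step 2: a hidden signal.** Let $m_0=\lceil2\sqrt K\rceil<K$, and let $\circ$ denote the coordinatewise product. We choose $m\le m_0$, depending only on $\alpha$, and a vector $z\ge0$, depending only on $\alpha$ and a source $k$. Let $I$ index the $m$ largest entries of $\sigma$, with ties broken by index. We claim that (12) and $k\notin I$ imply $\bar\sigma\circ z\in D(a,b)$.

*Case 1: $\alpha\ge K^{-1/4}$.* Take $m=1$ and $z=K^{-1/4}\mathbf 1$. Each entry of $\bar\sigma\circ z$ is at most $\alpha(a+b)=a$.

*Case 2: $b\ge m_0a$.* Take $m=m_0$ and $z=(\sqrt m/2)\mathbf e_k$. By (12), $\bar\sigma_k\le2b/\sqrt m$, so $\bar\sigma_kz_k\le b$.

*Case 3: otherwise.* Take $m=\lceil b/a\rceil$ and $z=(1-\alpha)z^\circ$, where
$$z^\circ=\frac1{2\sqrt m}\mathbf 1+\frac{\sqrt m}2\mathbf e_k.$$
Put $\nu=\bar\sigma/(2a\sqrt m)$. By (12), $\sum_{l\in I}\nu_l^2\le m$, so $\nu_l\le1$ outside $I$. For $l\in I$ we have $\nu_l\ge\nu_k$, and hence $(\nu_l-1)_+\le(\nu_l^2-\nu_k^2)/2$. Therefore
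$$\sum_l(\bar\sigma_lz_l^\circ-a)_+\le am\Big(\nu_k+\frac{1-\nu_k^2}2\Big)\le am\le a+b.$$
Thus $\bar\sigma\circ z\in(1-\alpha)D(a,a+b)\subset D(a,b)$.

In every case, $\|z\|^2\ge(1-K^{-1/4})^2\sqrt K/2$. In Case 3 this follows from $\|z^\circ\|^2\ge m/4+K/(4m)$.

Set $\theta_j=\varrho z$ for $j\in S$. Lemma 3 with $J=S$, together with $\log s=o(\log p)$, gives
$$|h_j|\le(\varrho/\varrho')\,\bar\sigma\circ z+o_P(1)\,\bar\sigma$$
uniformly over $j\in S$. On the event $k\notin I$, all these vectors are therefore interior to $D(a,b)$, except with probability $o(1)$.

**Step 3: choosing the source.** The set $I$ is a function of the responses and the irrelevant columns. Under $\theta=0$, averaging over $k$ shows that some source has $P(k\in I)\le m/K$. Choose this $k$. It remains to show that the law of the responses and irrelevant columns changes by $o(1)$ in total variation under our $\theta$.

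The irrelevant columns are independent of the responses under both laws. The responses in source $l$ are i.i.d. with density $f_{\tau_l}$, where $\tau_l=\|\beta^{(l)}\|^2$ and
$$f_\tau(y)=Ef(y\mid\sqrt\tau\,G),\qquad G\sim N(0,1).$$
Here $f(\cdot\mid\eta)$ is the Tweedie density with mean $e^\eta$, taken with respect to Lebesgue measure plus an atom at zero. The heat equation gives
$$\partial_\tau f_\tau=\tfrac12E\{f\cdot(\psi^2/\phi^2-\psi'/\phi)\}.$$
By the Cauchy–Schwarz inequality, for $\tau\le1$,
$$\int\frac{(\partial_\tau f_\tau)^2}{f_\tau}\le\frac14E\Big(\frac{\psi^2}{\phi^2}-\frac{\psi'}\phi\Big)^2\le C.$$
Hence $\|\sqrt{f_\tau}-\sqrt{f_0}\|_{L^2}=O(\tau)$. The squared Hellinger distance between the two joint laws is $O(n\sum_l\tau_l^2)\le n^{-1+o(1)}$, so their total variation distance tends to zero. Thus $P_\theta(k\notin I)\ge1-m_0/K-o(1)$, which completes the proof. ∎
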